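# Extreme laws for pairwise screening with arbitrarily dependent observations

Claude

*Autonomous unpublished manuscript*

*Abstract:* Pairwise screening compares sample correlations with the largest value that independent covariates would produce by chance. Gong, Zhang and Liu found the limiting law of this maximum for $p\to\infty$ Gaussian covariates, uniformly in the number $n$ of independent observations. We remove the assumption that the observations are independent. Our limit theorem is uniform in $n\ge3$ and in the covariance matrix of the observations. The limit contains one new parameter, an extremal index, which we give explicitly in terms of the eigenvalues. This yields a necessary and sufficient condition for the usual Poisson law. The law holds under every dependence structure when $\log p\gg n^{2/3}$, and this exponent is sharp. For short memory series and random walks it holds uniformly in $n$, with an error polynomially small in $p$. For long memory series it holds uniformly in $n$ exactly when the Hurst index is below $2/3$.

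*Key words and phrases:* Coherence, Extremal Index, Long Memory, Pairwise Screening, Spurious Correlation

## 1. Introduction

Many high dimensional data sets record a large number of covariates over time or space. Examples are fMRI signals, climate records and economic panels. Large sample correlations arise by chance in such data for two reasons. There are many pairs to choose from, and dependence among observations inflates each single correlation, as Yule (1926) observed. A screening rule has to account for both effects.

The first effect is well understood. Jiang (2004) obtained a Gumbel law for the maximal pairwise sample correlation, and Cai and Jiang (2011) and Shao and Zhou (2014) extended it to ultrahigh dimensions. For spherical data, Cai and Jiang (2012) and Cai, Fan and Jiang (2013) treated the sub-exponential, exponential and super-exponential regimes. Building on Zhang (2017), Gong, Zhang and Liu (2019) unified these regimes in one theorem, valid as $p\to\infty$ uniformly in $n\ge3$, and used it for variable selection. Dependence among the covariates was studied by Fan and Jiang (2019), Jiang and Pham (2023) and Heiny et al. (2026).

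Less is known about dependence among the observations. Chen and Liu (2018) studied correlation tests for matrix normal data. Wang et al. developed a maximum correlation test for serially correlated panels, in a regime where both $n$ and $p$ diverge. Geometrically, the problem concerns the smallest angle among non-uniform random points on a sphere. Lao and Mayer (2008) treated a fixed density on a sphere of fixed dimension. Pham (2026) treated two parametric families at their detection thresholds, assuming, in our notation, $\log p=o(n^{1/2})$ or $\log p=o(n^{1/3})$. To our knowledge, no existing result for dependent observations is uniform in $n$ or determines when Poisson approximation fails.

In this paper we prove a limit theorem that is uniform in both the sample size and the covariance matrix of the observations. It contains the theorem of Gong, Zhang and Liu (2019) as the case of the identity matrix. Their argument uses the fact that two correlations sharing a covariate are independent. This is false for dependent observations, where a rare covariate can be highly correlated with many others. We discard such covariates before applying the Chen–Stein method, a device also used by Heiny et al. (2026) and Pham (2026). The main work is to compute, for every spectrum, what proportion of the expected exceedances is discarded.

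Section 2.1 states the extreme laws. Section 2.2 applies them to standard dependence structures, and Section 2.3 gives the screening threshold. Section 3 discusses what remains open. All proofs are in the Appendix.

## 2. Pair screening with dependent observations

Let the columns of the $n\times p$ design matrix be independent, with
$$\mathbf x_j\sim\mathcal N(\mu_j\mathbf 1,\sigma_j^2\Gamma),\qquad \sigma_j>0,\quad j=1,\dots,p. \tag{2.1}$$
Let $\rho_{ij}$ be the Pearson sample correlation of $\mathbf x_i$ and $\mathbf x_j$, and let $W_{pn}=\max_{i<j}|\rho_{ij}|$.

Put $H=I_n-n^{-1}\mathbf 1\mathbf 1^T$. We allow every covariance matrix $\Gamma$ for which $H\Gamma H$ has rank $m\ge2$. If the rank is smaller, the correlations equal $\pm1$ or are undefined. Divide the nonzero eigenvalues of $H\Gamma H$ by the largest one, and denote the results by
$$1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_m>0 .$$

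### 2.1 Extreme laws of pairwise sample correlation

The tail probability $q(t)=P(|\rho_{12}|>t)$ of a single pair is continuous and strictly decreasing on $[0,1]$. We use it to normalize the maximum, and define
$$Z_{pn}=\binom p2q(W_{pn}),\qquad D_{pn}=\sup_{0\le t\le1}\Big|P(W_{pn}\le t)-\exp\Big\{-\binom p2q(t)\Big\}\Big| .$$
Thus $Z_{pn}$ is the smallest pairwise $p$-value multiplied by the number of pairs. The usual Poisson law is the statement $D_{pn}\to0$.

For $u>-1$, $0<a<1$ and $c>0$, define
$$\ell(u)=\frac12\sum_{k=2}^m\log(1+u\lambda_k),\qquad J(a,c)=2\ell(c)-\ell(-a)-\ell(a+2c). \tag{2.2}$$
The sum omits the largest eigenvalue, and $J>0$ by concavity. For $p\ge3$, let $c_p$ solve $\ell(c_p)=\log p$, and set
$$J_p=J\Big(1-\frac1{\sqrt{\log p}},\,c_p\Big),\qquad \theta_p=2\Phi\bigg(J_p\sqrt{\frac{1+2c_p}{2(1+c_p)\log p}}\bigg)-1, \tag{2.3}$$
where $\Phi$ is the standard normal distribution function.

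**Theorem 1.** *Under model (2.1), for every $A>0$,*
$$\lim_{p\to\infty}\ \sup_{n\ge3}\ \sup_{\Gamma}\ \sup_{0\le z\le A}\big|P(Z_{pn}\ge z)-e^{-\theta_pz}\big|=0 .$$
*Consequently, along any sequence $n=n_p$, $\Gamma=\Gamma_p$, we have $D_{pn}\to0$ if and only if $J_p/\sqrt{\log p}\to\infty$.*

The number $\theta_p$ plays the role of an extremal index. When $\Gamma=I_n$, Corollary 1(a) below gives $D_{pn}\to0$ uniformly in $n$, and $q$ is a beta tail. With the constants $a_{p,n}$ and $b_{p,n}$ of Gong, Zhang and Liu (2019), their evaluation of that tail at $t^2=a_{p,n}+b_{p,n}x$ reads
$$\binom p2q(t)=\frac12\Big(1-\frac{2x}{n-2}\Big)_+^{(n-2)/2}+o(1).$$
Substituting this recovers their Theorem 1.

Every index in $(0,1)$ occurs as a limit. For instance, take $\lambda_2=\dots=\lambda_m$ with $m\lambda_2^2=\kappa\sqrt{\log p}$ and $m\gg(\log p)^{3/2}$. Then $c_p\to0$ and $J_p\sim m\lambda_2^2/2$, so $\theta_p\to2\Phi(\kappa/\sqrt8)-1$. Heiny et al. (2026) found a related breakdown of the Gumbel law for a Gaussian field indexed by pairs, with a gap between their regimes of validity and failure. For model (2.1), Theorem 1 covers the whole transition.

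The next result bounds the error for finite $p$.

**Theorem 2.** *Let $K_p=\min\{J(1/2,c_p),\log p\}$. There is an absolute constant $C$ such that, for all $p\ge3$, $n\ge3$ and $\Gamma$,*
$$D_{pn}\le C(\log p)^C\exp\Big\{-\frac{K_p^2}{C\log p}\Big\}.$$

The location of the maximum can be read from the spectrum, whether or not the Poisson law holds. Define
$$I(t)=\sup_{0<a<1}\Big\{\ell(-a)+\ell\Big(a\,\frac{1+t}{1-t}\Big)\Big\}.$$

**Theorem 3.** *As $p\to\infty$, $I(W_{pn})/\log p\to2$ in probability, uniformly in $n\ge3$ and $\Gamma$.*

For $\Gamma=I_n$ we have $I(t)=-\frac{n-2}2\log(1-t^2)$, in agreement with Cai and Jiang (2012).

### 2.2 Short memory, long memory and random walks

Let $\tau=\sum_{k=1}^m\lambda_k$ be the effective rank of $H\Gamma H$.

**Corollary 1.** *The following hold as $p\to\infty$.*

*(a) (**Short Memory Case**) If $\tau\ge\delta n$ for a fixed $\delta>0$, then $D_{pn}\le Cp^{-\epsilon}$, where $C,\epsilon>0$ depend only on $\delta$. This applies, uniformly in $n\ge3$, to every stationary Gaussian series with a bounded spectral density.*

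*(b) (**Arbitrary Dependence**) If $(\log p+\tau)/n^{2/3}\to\infty$, then $D_{pn}\to0$. In particular, no condition on $\Gamma$ is needed when $\log p\gg n^{2/3}$.*

*(c) (**Long Memory Case**) Let $\Gamma$ come from a fixed stationary series whose autocovariance at lag $k$ is asymptotic to $\gamma k^{-\beta}$, with $\gamma>0$ and $0<\beta<1$. Then $\sup_{n\ge3}D_{pn}\to0$ if and only if $\beta>2/3$. If $\beta<1/2$ and $\log p=o(n^\beta)$, then $\theta_p\to0$.*

*(d) (**Random Walk Case**) If $\Gamma_{ik}=\min(i,k)$, then $\sup_{n\ge3}D_{pn}\le Cp^{-\epsilon}$ for absolute constants $C,\epsilon>0$. If moreover $n/\log p\to\infty$, then $(\log p)^2(1-W_{pn})\to\pi^2/8$ in probability.*

In (c) the Hurst index is $1-\beta/2$, so the boundary lies at Hurst index $2/3$. At $\beta=2/3$, the proof shows that the Poisson law fails along a sequence with $\log p\asymp\tau\asymp n^{2/3}$. Hence the exponent in (b) cannot be lowered. Part (d) describes the largest of the nonsense correlations studied by Yule (1926) and Ernst, Shepp and Wyner (2017).

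### 2.3 The screening threshold

Fix $\alpha\in(0,1)$, and retain the pairs with $|\rho_{ij}|>t$. If $\theta_p$ is bounded away from zero, choose $t$ by
$$\theta_p\binom p2q(t)=-\log(1-\alpha).$$
By Theorem 1, the probability of retaining any pair under (2.1) tends to $\alpha$. If the factor $\theta_p$ is omitted, this probability is $1-(1-\alpha)^{\theta_p}+o(1)$, uniformly in $n$ and $\Gamma$. The uncorrected rule therefore never exceeds its level asymptotically, and it attains the level exactly when $J_p/\sqrt{\log p}\to\infty$.

## 3. Discussion

Dependence among observations changes the extreme law in two ways. It changes the tail $q$ of a single correlation, and it multiplies the Poisson intensity by $\theta_p$. Both are determined by the spectrum of $H\Gamma H$.

When $\theta_p\to0$, our results show that $Z_{pn}\to\infty$ and locate $W_{pn}$ to first order, but they do not identify its fluctuations. We have also not studied the effect of estimating $\Gamma$, or covariates with different serial covariances.

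## Appendix A. Technical Proofs

Write $L=\log p$, and assume that $p$ is large. Until the proof of Corollary 1, $C$ denotes absolute constants, and all estimates are uniform in $n$ and $\Gamma$. The variables $g_0,g_1,\dots$ are independent standard normals. Sums over $k$ start at $k=1$ unless stated otherwise.

After centering, scaling and rotating, the $\rho_{ij}$ are the cosines between independent copies of $x=(\sqrt{\lambda_k}\,g_k)_{k\le m}$. Fix $t\in(0,1)$, and put $q=q(t)$ and $z=\binom p2q$. For an independent copy $x'$ of $x$, let
$$d(x)=P\big(|\rho(x,x')|>t\mid x\big).$$
Let $Q$ be the law of $(x,x')$ given $|\rho(x,x')|>t$. It is symmetric, and $Q(x\in B)=E[d(x);x\in B]/q$.

Lemma 1 reduces the problem to the distribution of $d(x)$ under $Q$. Lemmas 2 and 3 are auxiliary. Lemmas 4–7 find that distribution, and Lemma 8 expresses the answer through $J_p$.

### A.1 Preliminary lemmas

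**Lemma 1.** *For $0<\varepsilon<1$, let $h=Q(d(x)>1/p)$ and $\pi_\varepsilon=Q(\varepsilon<p\,d(x)\le1/\varepsilon)$. Then*
$$\big|P(W_{pn}\le t)-e^{-z(1-2h)_+}\big|\le C(1+z)^2(\varepsilon+\pi_\varepsilon+1/p).$$

*Proof.* Call a column good if $d\le\varepsilon/p$, and large if $d>1/(\varepsilon p)$. Let $N$ count the pairs of good columns with $|\rho_{ij}|>t$. Then $EN=zQ(x,x'\text{ both good})$.

The indicator of a pair is independent of the family of indicators of pairs disjoint from it. Theorem 1 of Arratia, Goldstein and Gordon (1989) therefore gives $|P(N=0)-e^{-EN}|\le b_1+b_2$. Here $b_1$ sums the products of the probabilities over intersecting pairs, and $b_2$ sums the joint probabilities over distinct intersecting pairs. We have
$$b_1\le2pzq\le Cz^2/p,\qquad b_2\le2p\binom p2E[d^2;d\le\varepsilon/p]\le2\varepsilon z .$$

By Markov's inequality, a column is large with probability at most $\varepsilon pq$. An exceedance not counted by $N$ involves a large column, or a column that is neither good nor large. Hence
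$$0\le P(N=0)-P(W_{pn}\le t)\le\varepsilon p^2q+2z\pi_\varepsilon .$$
Finally, $h\le Q(x\text{ not good})\le h+\pi_\varepsilon$, and $Q(\text{neither is good})\le2\pi_\varepsilon+(\varepsilon pq)^2/q$. By inclusion and exclusion, $|Q(\text{both good})-(1-2h)|\le2\pi_\varepsilon+4\varepsilon^2z$. ∎

**Lemma 2.** *Let $X=\sum\nu_kg_k^2$ be a finite sum with $\sum\nu_k=0$, and let $\sigma^2=\sum\nu_k^2$.*

*(a) $P(0\le X\le1)\ge C^{-1}(1+\sigma)^{-2}$.*

*(b) Consider a sequence of such sums with $\nu_k\ge-1$ and $\sigma\to\infty$. If $X'=\sum\nu_k'g_k^2$ and $\sum|\nu_k'-\nu_k|=o(\sigma)$, then $E[e^{-X'/2};X'\ge0]\sim E[e^{-X/2};X\ge0]$.*

*Proof.* (a) We may assume $\sigma>0$. Since $EX=0$, $EX^2=2\sigma^2$ and $EX^4\le60\sigma^4$, both $P(X<0)$ and $P(X>0)$ exceed an absolute constant. Let $0<\delta\le1$. By the Gaussian isoperimetric inequality, the points $g$ with $X\ge0$ that lie within distance $\delta$ of $\{X<0\}$ have probability at least $\delta/C_1$, with $C_1$ absolute.

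At such a point, $X\le2\delta(\sum\nu_k^2g_k^2)^{1/2}+\sigma\delta^2$. By Markov's inequality, $\sum\nu_k^2g_k^2\le2C_1\sigma^2/\delta$ outside a set of probability $\delta/(2C_1)$. Thus $P(0\le X\le C\sigma\sqrt\delta)\ge\delta/(2C_1)$. Take $\delta=(1+C\sigma)^{-2}$.

(b) Order the weights by decreasing $|\nu_k|$, padding with zeros. Pass to a subsequence along which $\nu_k/\sigma\to\alpha_k$ for each $k$. Then $\alpha_k\ge0$. By Lindeberg's theorem for the small weights, both $X/\sigma$ and $X'/\sigma$ converge in law to
$$Y=\sum\alpha_k(g_k^2-1)+\Big\{2\Big(1-\sum\alpha_k^2\Big)\Big\}^{1/2}g_0 .$$
It suffices to show that their densities converge uniformly near $0$ to a continuous function $f$ with $f(0)>0$. Both expectations are then asymptotic to $2f(0)/\sigma$.

Suppose first that $\alpha_1^2+\alpha_2^2<1$. The third elementary symmetric function of the numbers $\nu_k^2/\sigma^2$ is at least $(1-\alpha_1^2)(1-\alpha_1^2-\alpha_2^2)/6+o(1)$, and the same holds for $\nu'$. The characteristic function of $X/\sigma$ has modulus $\prod(1+4u^2\nu_k^2/\sigma^2)^{-1/4}$. It is therefore bounded by a fixed multiple of $(1+|u|)^{-3/2}$, as is that of $X'/\sigma$. Fourier inversion gives uniform convergence of the densities.

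If $\alpha_1=0$, then $Y$ is normal and $f(0)>0$. Otherwise $Y=\alpha_1(g_1^2-1)+Y'$, with $Y'$ independent of $g_1$ and centered. Then $P(-A\le Y'\le0)>0$ for some $A$. The first summand has density bounded below on $[-\alpha_1/2,A+1]$, so again $f(0)>0$.

Now suppose that $\alpha_1^2+\alpha_2^2=1$. In polar coordinates, $\alpha_1g_1^2+\alpha_2g_2^2$ is a scale mixture of exponentials. So the density $f$ of $Y$ is continuous, positive and strictly decreasing on $(-1,\infty)$. Linear combinations of independent gamma variables are self-decomposable, and self-decomposable laws are unimodal (Yamazato, 1978). The modes of $X/\sigma$ and $X'/\sigma$ are eventually below $-1/2$, since otherwise the limiting distribution function would be convex on $(-1,-1/2)$. Their distribution functions are thus concave on $(-1/2,\infty)$, and so the derivatives converge to $f$ locally uniformly there. ∎

For $0<a<1$ and $c>0$, put
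$$M_k(c)=\frac{c\lambda_k}{1+c\lambda_k},\qquad r_k=\frac{(a+c)\lambda_k}{1+c\lambda_k},\qquad y_k(a,c)=\log\frac{1+c\lambda_k}{1-a\lambda_k}.$$
Then $r_k=1-e^{-y_k}\ge\max\{M_k(c),a\lambda_k\}$. With $\varphi(y)=y-\log(2-e^{-y})$,
$$J(a,c)=-\frac12\sum_{k\ge2}\log(1-r_k^2)=\frac12\sum_{k\ge2}\varphi(y_k). \tag{A.1}$$
The derivative $\varphi'(y)=2(1-e^{-y})/(2-e^{-y})$ is concave and increases from $0$ to $1$. Hence $\varphi$ is increasing, convex and 1-Lipschitz, and
$$\varphi(y)\asymp\min(y,y^2),\qquad \varphi(sy)\le s^2\varphi(y)\quad(s\ge1). \tag{A.2}$$

**Lemma 3.** *If $c/2\le u\le2(a+2c)$, then $|c\,\ell'(u)-\ell(c)|\le7J(a,c)$.*

*Proof.* Write $M_k=M_k(c)$. We have $0\le-\log(1-M_k)-M_k\le-\log(1-M_k^2)$, and
$$\Big|\frac{c\lambda_k}{1+u\lambda_k}-M_k\Big|=M_k\frac{|u-c|\lambda_k}{1+u\lambda_k}\le6r_k^2 .$$
Sum over $k\ge2$ and use (A.1). ∎

### A.2 The conditional probability of an exceedance

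Let $\xi=x/|x|$. The function $c\mapsto\sum\xi_k^2M_k(c)$ increases strictly from $0$ to $1$. Define $c(x)$ and $V$ by
$$\sum\xi_k^2M_k(c(x))=t^2,\qquad V=\ell(c(x)).$$

**Lemma 4.** *Let $c=c(x)$ and $\kappa_k=M_k(c)/M_1(c)$. Then $d(x)=e^{-V}R^{-1/2}\Psi$, where*
$$R=\frac{\sum\kappa_k^2g_k^2}{\sum\lambda_k\kappa_kg_k^2}\in[1,1+c],\qquad C^{-1}(1+V)^{-1/2}\le\Psi\le1 .$$
*Moreover, $\Psi\sim\{\pi c\,\ell'(c)\}^{-1/2}$ uniformly as $c\,\ell'(c)\to\infty$. In particular, $d(x)\le e^{-V}$.*

*Proof.* Let $\Lambda=\operatorname{diag}(\lambda_k)$ and $B=c\Lambda-ct^{-2}\Lambda^{1/2}\xi\xi^T\Lambda^{1/2}$. Then $d(x)=P(\zeta^TB\zeta<0\mid x)$ for an independent standard normal vector $\zeta$. Also,
$$\det(I_m+uB)=\prod(1+uc\lambda_k)\Big\{1-t^{-2}\sum\xi_k^2M_k(uc)\Big\}.$$
This vanishes at $u=1$, so $-1$ is an eigenvalue of $B$. By interlacing, the other eigenvalues are $\eta_k\in[c\lambda_k,c\lambda_{k-1}]$, $2\le k\le m$. Differentiating at $u=1$ gives
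$$\prod_{k\ge2}(1+\eta_k)=e^{2V}(1+c)\frac{\sum\xi_k^2M_k(c)\{1-M_k(c)\}}{\sum\xi_k^2M_k(c)}=e^{2V}R .$$
The bounds on $R$ follow from $\lambda_k\le\kappa_k\le(1+c)\lambda_k$.

The function $\psi(u)=e^{u/2}P(g_1^2>u)$ decreases from $\psi(0)=1$, and $\psi(u)\sim\{2/(\pi u)\}^{1/2}$ as $u\to\infty$. A Gaussian change of variance gives
$$d(x)=P\Big(\zeta_1^2>\sum_{k\ge2}\eta_k\zeta_k^2\Big)=\prod_{k\ge2}(1+\eta_k)^{-1/2}\,E\psi(T),\qquad T=\sum_{k\ge2}\frac{\eta_k}{1+\eta_k}\zeta_k^2 .$$
Set $\Psi=E\psi(T)$ and $N=ET$. Interlacing gives $0\le N-2c\,\ell'(c)\le1$, so $N\le1+2V$. By Markov's inequality, $\Psi\ge\psi(2N)/2$. By Chebyshev's inequality, $P(|T-N|>N^{7/8})\le2N^{-3/4}$, which gives the asymptotic formula. ∎

We next study $V$ by exponential tilting. For $0<a<1$, put
$$c_a=\frac{at}{1-t},\qquad b_a=a+2c_a,\qquad G(a)=\ell(-a)+\ell(b_a),$$
so that $I(t)=\sup_aG(a)$. For $c>0$, let
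$$S_c=\{V\le\ell(c)\}=\Big\{\sum\lambda_k(M_k(c)-t^2)g_k^2\ge0\Big\}.$$
If $c\le c_a^2/b_a$, or equivalently $c/(a+c)\le t^2$, then $P(S_c)=0$. For larger $c$, define $b(c)$, $\nu_k(c)$ and $w_k(c)$ by
$$b(c)=b_a+\frac{(c-c_a)^2}{c-c_a^2/b_a},\qquad 1+\nu_k(c)=\frac1{1-w_k(c)}=\frac{1+c\lambda_k}{(1-a\lambda_k)(1+b(c)\lambda_k)}. \tag{A.3}$$
Put $X_c=\sum w_k(c)g_k^2$. Let $P_c$ be the law under which the $g_k$ are independent centered normals with variances $1+\nu_k(c)$. The law of $X_c$ under $P_c$ equals that of $\sum\nu_k(c)g_k^2$ under $P$.

**Lemma 5.** *Let $c>c_a^2/b_a$ and $v=\ell(c)$. Then $w_k(c)$ has the sign of $M_k(c)-t^2$, and $S_c=\{X_c\ge0\}$. For every event $B$,*
$$e^{-v}P(S_c\cap B)=(1+\nu_1(c))^{1/2}\,e^{-\ell(-a)-\ell(b(c))}\,E_c[e^{-X_c/2};S_c\cap B]. \tag{A.4}$$
*Furthermore, for every $v>0$,*
$$e^{-v}P(V\le v)\le\exp\Big\{-G(a)-\frac25\,\frac{(v-\ell(c_a))^2}{v+|v-\ell(c_a)|}\Big\}. \tag{A.5}$$

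*Proof.* Choose $s>0$ with $cs=t^2(a+c)(a+s)$. Using $t=c_a/(a+c_a)$ and solving for $s$ gives $a+c+s=b(c)$. Therefore
$$(1+c\lambda)(1+s\lambda)-cs\lambda^2/t^2=(1-a\lambda)(1+b(c)\lambda).$$
This says that $w_k(c)=s\lambda_k\{M_k(c)/t^2-1\}$, which proves the first two claims. Formula (A.4) is the change of measure from $P$ to $P_c$.

We have $w_1(c)<1$, and $P(g_1^2\ge u)\le e^{-u/2}$ for all real $u$. Conditioning on $g_2,\dots,g_m$ gives
$$P(S_c)\le\prod_{k\ge2}(1-w_k(c))^{-1/2}=e^{v-\ell(-a)-\ell(b(c))}.$$
Put $l_k=\log(1+c\lambda_k)$ and $h_k=l_k-\log(1+c_a\lambda_k)$. Since $b(c)-b_a\ge(c-c_a)^2/c$ and $1+b_a\lambda_k\le2(1+c_a\lambda_k)$,
$$\log\frac{1+b(c)\lambda_k}{1+b_a\lambda_k}\ge\log\Big(1+\frac{\cosh h_k-1}{M_k(c)}\Big)\ge\frac25\,\frac{h_k^2}{l_k+|h_k|}.$$
For the last step, use $M_k(c)\le1$ and $\log\cosh h_k\ge2|h_k|/5$ when $|h_k|\ge1$. Otherwise use $M_k(c)\le l_k$ and $\log(1+u)\ge u/(1+u)$. All the $h_k$ have the same sign. Summing over $k\ge2$ and applying the Cauchy–Schwarz inequality proves (A.5). ∎

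We now fix $a$. At $c=c_a$,
$$1+\nu_k(c_a)=\frac12\Big(\frac1{1-a\lambda_k}+\frac1{1+b_a\lambda_k}\Big). \tag{A.6}$$
The sum $\sum\nu_k(c_a)$ is negative for small $a$ and tends to infinity as $a\uparrow1$. From now on, $a$ is a zero of this sum. Write
$$c_*=c_a,\quad b_*=b_a,\quad \ell_*=\ell(c_*),\quad G_*=G(a),\quad J_*=J(a,c_*)=2\ell_*-G_* .$$
The symbols $\nu_k,w_k,M_k,r_k$ without arguments refer to $(a,c_*)$.

By (A.3), $(1+\nu_k)(1-r_k^2)=1-M_k$, that is, $\nu_k+M_k=r_k^2(1+\nu_k)$. We also have $\sum\nu_k=0$ and $\sum r_k^2\le1+2J_*$. Hence
$$\sum|\nu_k|\le2\sum M_k,\qquad \sum M_k=\sum r_k^2(1+\nu_k)\le\frac{1+2J_*}{1-a}. \tag{A.7}$$

**Lemma 6.** *Suppose $p^{-4}\le q\le p^{-1}$. Then $\ell_*$, $\sum M_k$ and $\sum|\nu_k|$ are $O(L)$. Both $G_*$ and $I(t)$ equal $\log(1/q)+O(\log L)$. For $0\le u\le L$,*
$$Q(|V-\ell_*|\ge u)\le L^Ce^{-u^2/(CL)}. \tag{A.8}$$

*Proof.* By Lemma 4,
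$$q\le Ee^{-V}\le e^{-6L}+\sum_{1\le v\le6L+1}e^{1-v}P(V\le v), \tag{A.9}$$
where $v$ runs over integers. Inequality (A.5) holds for every value of its parameter $a$. Therefore
$$G_*\le I(t)\le\log(1/q)+C\log L\le5L .$$
The sign of $\nu_k$ is that of $M_k-t^2$, and $\sum\nu_k=0$, so $\nu_1\ge0$. Thus $e^{2(\ell_*-G_*)}=\prod_{k\ge2}(1+\nu_k)\le e^{-\nu_1}\le1$. It follows that $\ell_*\le5L$ and $\sum M_k\le1+2\ell_*=O(L)$. By (A.7), $\sum|\nu_k|=O(L)$.

We turn to the lower bound on $q$. By (A.4) and Lemma 2(a),
$$P(S_{c_*})\ge L^{-C}e^{\ell_*-G_*}\ge e^{-6L}.$$
Since $w_1\ge0$, the event $S_{c_*}$ is increasing in $g_1^2$. Hence $P(S_{c_*},g_1^2\ge1)\ge P(g_1^2\ge1)P(S_{c_*})$. By Chernoff's bound, $P(\sum M_k^2g_k^2>CL)\le e^{-7L}$ for large $C$. So the event
$$S_{c_*}\cap\{g_1^2\ge1\}\cap\Big\{\sum M_k^2g_k^2\le CL\Big\}$$
has probability at least $P(S_{c_*})/4$.

On this event $R\le CL$. Indeed, $R\le2$ if $c(x)\le1$. Otherwise $\kappa_k\le2M_k$, and the denominator of $R$ is at least $g_1^2$. Lemma 4 now gives $d(x)\ge e^{-\ell_*}/(CL)$ on the event. Thus $q\ge L^{-C}e^{-G_*}$, which proves the estimates for $G_*$ and $I(t)$.

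For (A.8), bound $E[e^{-V};|V-\ell_*|\ge u]$ as in (A.9), keeping only the terms with $|v-\ell_*|\ge u-1$. Apply (A.5) and divide by $q$. ∎

**Lemma 7.** *Along any sequence with $q\asymp p^{-2}$ and $J_*\le L^{3/5}$, the law under $Q$ of*
$$\sqrt{2(1+t)/L}\,\big\{-\log d(x)-L-J_*/2\big\}$$
*converges to $\mathcal N(0,1)$.*

*Proof.* Lemma 6 gives $\ell_*=L+J_*/2+O(\log L)$. By Lemma 3,
$$c_*\ell'(u)=L+O(L^{3/5})\qquad(c_*/2\le u\le2b_*). \tag{A.10}$$
In particular $\sum M_k\sim2L$, and (A.7) gives $a\to1$.

Put $\omega=\sqrt L\log L$ and $\mathcal W=\{|V-\ell_*|\le\omega\}$. By (A.8), $Q(\mathcal W)\to1$. Let $\widehat Q$ be the probability measure proportional to $e^{-V}1_{\mathcal W}\,dP$. Its normalizing constant is at least $qQ(\mathcal W)\ge q/2$.

*Step 1: the law of $V$ under $\widehat Q$.* Let $|v-\ell_*|\le2\omega$, and write $v=\ell(c)$ with $c=c_*(1+\delta)$. By (A.10), $\delta=(v-\ell_*)L^{-1}\{1+O(L^{-2/5})\}$. Since $1-c_*/b_*=1/(1+t)$, (A.3) gives $b(c)-b_*=(1+t)c_*\delta^2\{1+O(|\delta|)\}$. Consequently, uniformly in $v$,
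$$\ell(b(c))-\ell(b_*)=\frac{(1+t)(v-\ell_*)^2}L+o(1),\qquad \frac{1+\nu_k(c)}{1+\nu_k}=1+O(|\delta|M_k). \tag{A.11}$$
The second relation gives $\sum|\nu_k(c)-\nu_k|=O(|\delta|L)=O(\omega)$.

Let $\sigma^2=\sum\nu_k^2$. By (A.7) and the Cauchy–Schwarz inequality,
$$L\le\sum r_k^2\nu_k\le\sigma(1+2J_*)^{1/2}.$$
So $\sigma\ge L^{7/10}/2$ and $\omega=o(\sigma)$. Lemma 2(b) therefore applies to the expectation in (A.4), along any sequence of such $v$. We obtain, uniformly in $v$,
$$e^{-v}P(V\le v)=(1+o(1))\,B_p\,e^{-(1+t)(v-\ell_*)^2/L},$$
where $B_p$ does not depend on $v$. For $v_1<v_2$ in this range, integration by parts gives
$$E[e^{-V};v_1<V\le v_2]=\int_{v_1}^{v_2}e^{-v}P(V\le v)\,dv+O(B_p).$$
The integral over $|v-\ell_*|\le\omega$ has order $B_p\sqrt L$. Hence $\sqrt{2(1+t)/L}\,(V-\ell_*)$ is asymptotically standard normal under $\widehat Q$.

*Step 2: $R\to1$ in $\widehat Q$-probability.* Put
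$$U_0=\sum r_k^2g_k^2,\qquad U_1=\sum r_k^2(1-\lambda_k)g_k^2,\qquad B=\{U_0<L/18\}\cup\{U_1>L^{4/5}\}.$$
Let $c$ be as in Step 1. We have $1-w_k\le2$ and
$$w_k=a^2\lambda_k^2-M_k(1-a\lambda_k)^2\le3r_k^2-M_k .$$
By (A.11), $w_k(c)\le3r_k^2-M_k/2$. Thus $6U_0\ge\sum M_kg_k^2$ on $S_c$.

Under $P_c$, the variance of $g_k$ lies between $1/3$ and $1/(1-a\lambda_k)$. Recall that $\sum M_k\sim2L$ and $\sum r_k^2=O(L^{3/5})$, with all $M_k,r_k\le1$. Chernoff's bound gives
$$P_c\Big(\sum M_kg_k^2<L/3\Big)\le e^{-L/C},\qquad P_c(U_1>L^{4/5})\le e^{-L^{4/5}/C}.$$
Hence $P_c(S_c\cap B)\le2e^{-L^{4/5}/C}$. Sum (A.4) over the integers $v$ with $|v-\ell_*|\le\omega+1$, and use Lemma 6. This gives
$$\widehat Q(B)\le\frac2q\sum_ve^{1-v}P(V\le v,\,B)\le L^Ce^{-L^{4/5}/C}\to0 .$$

On $\mathcal W$ we have $\kappa_k=(1+o(1))r_k$ uniformly, because $a\to1$ and $c(x)/c_*\to1$. Also $\kappa_k-\lambda_k=M_k(c(x))(1-\lambda_k)\le\kappa_k(1-\lambda_k)$. Therefore $0\le1-1/R\le2U_1/U_0=O(L^{-1/5})$ on $\mathcal W\setminus B$.

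*Step 3: return to $Q$.* By Lemma 4 and (A.10), $\sqrt{\pi L}\,e^Vd(x)=(1+o(1))R^{-1/2}$ uniformly on $\mathcal W$. This variable is bounded and tends to $1$ in $\widehat Q$-probability. It is proportional to the density of the law of $x$ under $Q(\cdot\mid\mathcal W)$ with respect to $\widehat Q$. So the total variation distance between $\widehat Q$ and the law of $x$ under $Q$ tends to zero. Moreover, $-\log d(x)=V+O(\log L)$ with probability tending to one. Step 1 completes the proof. ∎

**Lemma 8.** *Along any sequence with $q\asymp p^{-2}$, we have $J_*=O(\sqrt L)$ if and only if $J_p=O(\sqrt L)$. In that case $J_p=J_*+o(\sqrt L)$ and $t=c_p/(1+c_p)+o(1)$.*

*Proof.* Let $a_0=1-L^{-1/2}$, and suppose that $J_p=O(\sqrt L)$. The increasing function $F(c)=\ell(-a_0)+\ell(a_0+2c)$ satisfies $F(c_p)=2L-J_p$. By Lemma 3, $F'\ge L/c_p$ on $[c_p,2c_p]$. By Lemma 6, $F(c_{a_0})=G(a_0)\le2L+O(\log L)$. Therefore
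$$c_*\le c_{a_0}/a_0\le c_p\{1+O(L^{-1/2})\}.$$
Concavity gives $\ell_*\le L+O(\sqrt L)$, so $J_*=2\ell_*-G_*=O(\sqrt L)$.

Conversely, suppose that $J_*=O(\sqrt L)$. Then $\ell_*=L+O(\sqrt L)$, and (A.10) gives $c_p/c_*\to1$. By (A.7), $1-a=O(L^{-1/2})$. This proves the claim about $t=c_*/(a+c_*)$. Also $1-a\ge1/(CL)$, by (A.6) and Lemma 6.

We compare $y_k=y_k(a,c_*)$ with $y_k'=y_k(a_0,c_p)$. The terms $\log(1+c_*\lambda_k)$ and $\log(1+c_p\lambda_k)$ have ratio $1+o(1)$, uniformly in $k$. It remains to control $e_k=\log\{(1-a_0\lambda_k)/(1-a\lambda_k)\}$. There are three ranges.

- Suppose $1-a\lambda_k\le L^{-1/2}(\log L)^{-2}$. By (A.6) and $\sum|\nu_k|=O(L)$, there are $O(\sqrt L/(\log L)^2)$ such indices. Each has $|y_k-y_k'|=O(\log L)$. Since $\varphi$ is Lipschitz, they contribute $o(\sqrt L)$ to $J_p-J_*$.
- Suppose $L^{-1/2}(\log L)^{-2}<1-a\lambda_k\le L^{-1/4}$. Then $e_k=O(\log\log L)$, while $y_k\ge\frac14\log L$.
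- Suppose $1-a\lambda_k>L^{-1/4}$. Then $e_k=O(L^{-1/4}\lambda_k)$, while $y_k\ge a\lambda_k$.

In the last two ranges, $y_k'/y_k\to1$ uniformly. By (A.1) and (A.2), these ranges contribute $o(J_*)$. ∎

### A.3 Proofs of the main results

**Proof of Theorem 1.** It suffices to consider an arbitrary sequence of $(n,\Gamma,z)$ with $z\le A$, and we may pass to subsequences. If $z\to0$, the claim follows from the union bound $P(Z_{pn}<z)\le z$. So assume that $z$ is bounded away from zero, and choose $t$ with $\binom p2q(t)=z$. Then $\{Z_{pn}\ge z\}=\{W_{pn}\le t\}$, and $\ell_*=L+J_*/2+O(\log L)$ by Lemma 6.

Apply Lemma 1 with $\varepsilon=1/L$. If $J_*>L^{3/5}$, then (A.8) shows that $-\log d(x)\ge V\ge L+L^{3/5}/3$ with $Q$-probability tending to one. If $J_*\le L^{3/5}$, Lemma 7 applies. In both cases,
$$\pi_\varepsilon\to0,\qquad h=\Phi\Big(-J_*\sqrt{\frac{1+t}{2L}}\Big)+o(1).$$
We may assume that $J_*/\sqrt L$ converges in $[0,\infty]$. If the limit is finite, Lemma 8 gives $1-2h=\theta_p+o(1)$. If it is infinite, Lemma 8 applied to subsequences gives $J_p/\sqrt L\to\infty$, and both $1-2h$ and $\theta_p$ tend to $1$. This proves the limit theorem.

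By monotonicity in $z$, it follows that $D_{pn}\to0$ exactly when $\theta_p\to1$. Since $1\le(1+2c_p)/(1+c_p)\le2$, this is equivalent to $J_p/\sqrt L\to\infty$. ∎

**Proof of Theorem 2.** We may assume that $p$ is large and $K_p\ge\sqrt L$, since otherwise the bound is trivial for large $C$. First let $1/p\le z\le L$. Lemma 6 gives $\ell_*\ge L+J_*/2-O(\log L)$.

We claim that $J_*\ge K_p/100$. This is clear if $J_*\ge L/100$. Otherwise Lemma 3 gives $\sum M_k\ge2\ell_*-14J_*\ge L$, so $a\ge1/2$ by (A.7). It also gives $\ell(2c_*)\ge2\ell_*-7J_*\ge L$, so $c_p\le2c_*$. Thus $y_k(1/2,c_p)\le2y_k(a,c_*)$, and (A.2) yields $K_p\le4J_*$.

Take $\varepsilon=e^{-K_p/800}$. By the claim and (A.8),
$$\max(h,\pi_\varepsilon)\le Q(V<L+K_p/800)\le Q(V<\ell_*-K_p/400)\le L^Ce^{-K_p^2/(CL)}.$$
Since $K_p\le L$, Lemma 1 gives the required bound. The range $z<1/p$ follows from the union bound. The range $z>L$ follows by monotonicity from the case $z=L$. ∎

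**Proof of Theorem 3.** Let $\omega=\sqrt L\log L$. Define $t_\pm$ by $q(t_+)=p^{-2}/L$ and $q(t_-)=p^{-2}e^{4\omega}$. Lemma 6 gives $I(t_\pm)\sim2L$, and the union bound gives $P(W_{pn}>t_+)\to0$.

At $t=t_-$ we have $\ell_*\ge G_*/2=L-2\omega-O(\log L)$. By (A.8), $Q(d(x)\le e^{7\omega/2}/p)\to1$. Count the exceedances in which both columns satisfy this inequality. The mean of the count is asymptotic to $z\sim e^{4\omega}/2$. As in the bound on $b_2$ in Lemma 1, its variance is at most $z(1+2e^{7\omega/2})=o(z^2)$. Hence $P(W_{pn}>t_-)\to1$. The theorem follows because $I$ is increasing. ∎

**Proof of Corollary 1.** We have $\sum_{k\ge2}y_k(1/2,c_p)\ge2L+(\tau-1)/2\ge(L+\tau)/2$. Jensen's inequality and (A.2) give
$$J_p\ge J(1/2,c_p)\ge C^{-1}\min\{L+\tau,\ (L+\tau)^2/n\}. \tag{A.12}$$

(a) By (A.12), $K_p\ge\delta L/C$, and Theorem 2 applies. If the spectral density is bounded, then $\|\Gamma\|\le B\Gamma_{11}$ with $B$ independent of $n$. Hence $\operatorname{tr}(H\Gamma H)\ge(n-B)\Gamma_{11}$, and $\tau\ge\max(1,n/B-1)\ge n/(2B)$.

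(b) By (A.12), $J_p/\sqrt L\ge C^{-1}\min\{\sqrt L,(L+\tau)^{3/2}/n\}\to\infty$.

(c) Constants may now depend on the series. The variance $v_k$ of a sum of $k$ consecutive terms is asymptotic to a positive multiple of $k^{2-\beta}$. Thus $\operatorname{tr}(H\Gamma H)=n\Gamma_{11}-v_n/n\asymp n$. Row sums give $\|\Gamma\|\le Cn^{1-\beta}$. The difference of two adjacent block sums of length $k=\lfloor n/2\rfloor$ has variance $4v_k-v_{2k}\asymp n^{2-\beta}$. Hence $\|H\Gamma H\|\asymp n^{1-\beta}$ and $\tau\asymp n^\beta$. If $\beta>2/3$, part (b) therefore applies along every sequence $n=n_p$.

For the other claims, split $\Gamma$ into the band $|i-k|\le\epsilon n$ and the remainder. For small fixed $\epsilon$ and large $n$, the band has norm at most $\|H\Gamma H\|/4$. The remainder has Frobenius norm $O(n^{1-\beta})$. By Weyl's inequality, only $O(1)$ of the $\lambda_k$ exceed $1/2$.

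If $L\le\tau/4$, then $\ell(1)\ge\frac12(\tau-1)\log2\ge L$, so $c_p\le1$. In the sum (A.1) for $J_p$, we then have $y_k\le3\lambda_k$ when $\lambda_k\le1/2$, and $y_k=O(\log L)$ otherwise. Bounding $\sum\lambda_k^2$ by $\|\Gamma\|_F^2/\|H\Gamma H\|^2$ gives
$$J_p\le C\log L+Cn^{2\beta-1}\sum_{k=1}^nk^{-2\beta}.$$
For $\beta\le2/3$, take $p=\lfloor e^{\tau/4}\rfloor$ and let $n\to\infty$. Then $L\asymp n^\beta$ and $J_p=O(\sqrt L)$, so $D_{pn}\not\to0$. For $\beta<1/2$ and $L=o(n^\beta)$, we get $J_p=O(\log L)$, so $\theta_p\to0$.

(d) The increments are independent with unit variance, so $H\Gamma H$ is the pseudoinverse of the Laplacian of the path on $n$ vertices. Hence
$$\lambda_k=\frac{\sin^2(\pi/2n)}{\sin^2(k\pi/2n)}\in\Big[\frac1{k^2},\frac{\pi^2}{4k^2}\Big],\qquad 1\le k\le n-1 .$$
Let $N$ be the number of $k\ge2$ with $c_p\lambda_k\ge1$. Let $S$ be the sum of $\log(1+c_p\lambda_k)$ over these indices, so that $S\ge N\log2$. If any index $k\ge2$ remains, then $c_p<(N+2)^2$, and the remaining terms sum to at most $C(N+1)$. Thus $2L\le C(S+1)$. By (A.2), $J(1/2,c_p)\ge S/C$. So $K_p\ge L/C$ for large $p$, and Theorem 2 gives the error bound.

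Since $\lambda_k\le\pi^2/(4k^2)$, the function $\ell(-a)$ is bounded on $(0,1)$, uniformly in $n$. Hence $I(t)=\ell((1+t)/(1-t))+O(1)$. If $n/L\to\infty$, dominated convergence gives, for every $s>0$,
$$\frac{\ell(sL^2)}L\to\frac12\int_0^\infty\log(1+s/u^2)\,du=\frac\pi2\sqrt s .$$
By Theorem 3, $(1+W_{pn})/\{L^2(1-W_{pn})\}\to16/\pi^2$ in probability. This is the last claim. ∎

## References

Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17, 9–25.

Cai, T., Fan, J. and Jiang, T. (2013). Distributions of angles in random packing on spheres. *J. Mach. Learn. Res.* 14, 1837–1864.

Cai, T. and Jiang, T. (2011). Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. *Ann. Statist.* 39, 1496–1525.

Cai, T. and Jiang, T. (2012). Phase transition in limiting distributions of coherence of high-dimensional random matrices. *J. Multivariate Anal.* 107, 24–39.

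Chen, X. and Liu, W. (2018). Testing independence with high-dimensional correlated samples. *Ann. Statist.* 46, 866–894.

Ernst, P., Shepp, L. and Wyner, A. (2017). Yule's "nonsense correlation" solved! *Ann. Statist.* 45, 1789–1809.

Fan, J. and Jiang, T. (2019). Largest entries of sample correlation matrices from equi-correlated normal populations. *Ann. Probab.* 47, 3321–3374.

Gong, S., Zhang, K. and Liu, Y. (2019). Penalized linear regression with high-dimensional pairwise screening. arXiv:1902.03308.

Heiny, J., Jiang, T., Pham, T. and Qi, Y. (2026). Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306.

Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. *Ann. Appl. Probab.* 14, 865–880.

Jiang, T. and Pham, T. (2023). Asymptotic distributions of largest Pearson correlation coefficients under dependent structures. arXiv:2304.13102.

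Lao, W. and Mayer, M. (2008). U-max-statistics. *J. Multivariate Anal.* 99, 2039–2052.

Pham, T. (2026). Exact detection threshold of the packing test. arXiv:2608.00445.

Shao, Q.-M. and Zhou, W.-X. (2014). Necessary and sufficient conditions for the asymptotic distributions of coherence of ultra-high dimensional random matrices. *Ann. Probab.* 42, 623–648.

Wang, H., Liu, B., Feng, L. and Ma, Y. Fisher's combined probability test for cross-sectional independence in panel data models with serial correlation. *Statist. Sinica*, doi:10.5705/ss.202023.0348.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6, 523–531.

Yule, G. U. (1926). Why do we sometimes get nonsense-correlations between time-series? *J. Roy. Statist. Soc.* 89, 1–63.

Zhang, K. (2017). Spherical cap packing asymptotics and rank-extreme detection. *IEEE Trans. Inform. Theory* 63, 4572–4584.
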